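# A Strongly Polynomial Nearest Point Algorithm for Combinatorial Kernels and Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact algorithm for minimizing a convex quadratic function over a polyhedron. The Hessian must be a nonnegative combination of positive semidefinite integer matrices with entries at most $2^B$ in magnitude. The weights are arbitrary real numbers, and the combination need not be known. The polyhedron is given either by inequalities with integer coefficients of that magnitude and arbitrary right hand sides, or, if it is a polytope with integer vertices of that magnitude, by a support oracle. The number of arithmetic operations is polynomial in the dimensions and $B$.

Consequently a support vector machine (SVM) can be designed exactly from its kernel matrix in a number of operations polynomial in the number of training vectors alone, whatever the margin, the penalty constant and the kernel widths. This holds for the Laplacian, histogram intersection and Jaccard kernels on arbitrary data, and for the Gaussian kernel on binary data. Separable convex quadratic programming is also shown to be strongly polynomial for every $\{0,\pm1\}$ constraint matrix, which extends Végh's theorem for network flows. The polynomials have high degree, and no practical speed is claimed.

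## 1. Introduction.

Keerthi, Shevade, Bhattacharyya and Murthy[14] treated SVM design as the computation of the distance between two polytopes. They faced a choice between finite methods such as Wolfe's[21], which need matrix operations, and iterative methods such as those of Gilbert[8] and Mitchell, Dem'yanov and Malozemov[17], which converge only in the limit. They also stressed that a method should perform well over a wide range of penalty constants, and observed that the cost of several methods rises with this constant. This raises a basic question. Can the classifier be computed exactly, at a polynomial cost that does not depend on the margin, the penalty constant or the kernel parameters? We show that it can for a large class of kernels.

Let $\xi_1,\dots,\xi_m$ be the training inputs, $y_k=\pm1$ their labels, and $I$, $J$ the nonempty index sets of the two classes. Let $z_k$ be the feature vectors, so that $K_{kl}=K(\xi_k,\xi_l)=z_k\cdot z_l$. The nearest point problem for $U=\mathrm{co}\{z_i:i\in I\}$ and $V=\mathrm{co}\{z_j:j\in J\}$ is

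$$\min\ \tfrac12\sum_{k,l}\beta_k\beta_l y_ky_lK_{kl}\quad\text{s.t.}\quad \beta\ge0,\quad \sum_{i\in I}\beta_i=\sum_{j\in J}\beta_j=1. \tag{NPP}$$

If the nearest points $u^\star$, $v^\star$ are distinct, their perpendicular bisector is the maximum margin hyperplane. A quadratic penalty $\tilde C$ on classification violations leads to NPP with $1/\tilde C$ added to the diagonal of $K$; see [14]. A linear penalty $C$ leads to

$$\max\ \sum_k\alpha_k-\tfrac12\sum_{k,l}\alpha_k\alpha_l y_ky_lK_{kl}\quad\text{s.t.}\quad 0\le\alpha_k\le C,\quad\sum_k y_k\alpha_k=0. \tag{DUAL}$$

All of these are instances of

$$\min\ F(x)=\tfrac12x^TQx+c\cdot x\quad\text{s.t.}\quad x\in P\subset R^n. \tag{QP}$$

Let $B\ge0$ be an integer. We say that a matrix has *height* $B$ if it is a nonnegative combination of symmetric positive semidefinite integer matrices whose entries are at most $2^B$ in magnitude. (We do not require $B$ to be least.) For example, every nonnegative diagonal matrix has height 0, however badly conditioned it is. We make two assumptions.

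**Assumption A1.** $Q$ has height $B$. The algorithm is given $Q$ and $B$, but no representation of $Q$.

**Assumption A2.** QP has a solution $x^\star$, and one of the following holds.

(a) $P=\{x:Ax\le b\}$, where $A$ is a given $p\times n$ integer matrix of rank $n$ with entries at most $2^B$ in magnitude, and $b$ is any real vector.

(b) $P$ is a polytope whose vertices are integer vectors with entries at most $2^B$ in magnitude. It is given by a support oracle, which for an integer vector $\eta$ returns a vertex maximizing $\eta\cdot x$. In this case we put $p=1$.

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an oracle call. Our main result, Theorem 3, is that under A1 and A2, QP can be solved exactly in a number of operations polynomial in $n$, $p$ and $B$. For rational input, all numbers that occur have length polynomial in the input length. The algorithm is therefore strongly polynomial whenever $B$ is polynomial in $n$ and $p$.

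**Remark 1.** De Loera, Haddock and Rademacher[3] reduced linear programming, in strongly polynomial time, to finding the minimum norm point of a simplex. Removing A1 from our result would thus give a strongly polynomial algorithm for linear programming. They also showed that Wolfe's method can take exponential time; see Disser and Mosis[4] for its relation to the simplex method. □

Convex quadratic programs are solvable in time polynomial in the bit length of all the data[15]. For $Q=0$, Tardos[19] removed the dependence on $b$ and $c$, and Frank and Tardos[5] removed the dependence on $c$ for polytopes given by oracles. Granot and Skorin-Kapov[9] extended Tardos' method to strictly convex quadratic programs, but their bound depends on the bit length of $Q$, even when $Q$ is diagonal.

Bounds free of the quadratic coefficients have been obtained for special constraints, such as polymatroids[6] and allocation problems[11]. Végh[20] settled the long open case of separable quadratic network flows. Fujishige, Kitahara and Végh[7] gave a bound for nonnegative least squares that is polynomial in a circuit imbalance measure, but this measure grows when the rows are weighted unevenly. We know of no earlier bound that is free of the weights for general $\{0,\pm1\}$ constraints, or for general $0/1$ polytopes given by oracles.

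Several of our ingredients are borrowed. The alternation of descent steps with exact minimization on a face comes from [21] and [7]. Linear convergence for separable objectives through linear subproblems appears in various forms in [12, 13, 2]. Lemma 1 is a rearrangement of the decomposition in [5]. Bounding iterations by the number of magnitudes that small integer combinations can take goes back to a lemma of Goemans used by Radzik[18].

The obstacle is that optimality in QP is decided by polynomials of high degree in the weights, whereas the rounding of [5] preserves only the signs of linear forms. Our main observation is that the *error* at the minimizer on any face is comparable to the error at a vertex of an auxiliary polyhedron, and this vertex depends linearly on $b$ and the unknown $x^\star$. Such errors can therefore have only polynomially many orders of magnitude.

Section 2 recovers a separable form of $Q$, and section 3 deals with linear subproblems. Section 4 proves the bound on the orders of magnitude. Section 5 gives a descent step whose rate depends only on $n$. The algorithm is assembled in section 6 and applied to SVMs in section 7. Section 8 shows that decomposition methods cannot have the same guarantee.

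## 2. Reformulation of QP in Separable Form.

We call a rational number, vector or matrix *short* if each entry has bit length bounded by a polynomial in $n,p,B$. For positive reals, $s\asymp t$ means that $|\log_2(s/t)|$ is bounded by such a polynomial. Each polynomial below is determined by those introduced before it. None depends on the real data or on the iteration.

We use a standard consequence of Cramer's rule[10]. A cone or polytope generated by any number of short vectors is described by short integer inequalities. Conversely, the extreme rays of a pointed cone described by short inequalities are spanned by short integer vectors.

In case (b), fix a description $P=\{x:Ax\le b\}$ with $A$ and $b$ short and integer. It may have exponentially many rows, and is used only in proofs. Since $P$ is bounded, $A$ has rank $n$. Put $b^\circ=b$ in case (a) and $b^\circ=(1)$ in case (b). In both cases $b^\circ\in R^p$, and each $b_i$ is a short integer combination of its coordinates. The rows of $A$ are written $a_i$.

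**Lemma 1.** Given $w\in R^N$ and a positive integer $H$, one can compute a representation

$$w=\sum_j\theta_ju_j,\qquad \theta_j>0,\quad u_j\in Z^N,\tag{1}$$

with at most $N$ terms, such that for every integer vector $a$ with $\|a\|_1\le H$,

$$a\cdot w\ge0\quad\Longrightarrow\quad a\cdot u_j\ge0\ \text{ for all } j.\tag{2}$$

The number of operations and the bit lengths of the $u_j$ are polynomial in $N$ and $\log H$.

**Proof.** We use Proposition 1.39 of [16]. Given a rational $\alpha\in R^N$ and a rational $0<\epsilon<1$, it finds in polynomial time an integer vector $v$ and an integer $1\le t\le2^{N(N+1)/4}\epsilon^{-N}$ with $\|t\alpha-v\|_\infty\le\epsilon$.

Put $\epsilon=1/(3H)$, $\bar t=2^{N^2}(6H)^N$ and $w_1=w$. While $w_i\ne0$, let $\alpha=w_i/\|w_i\|_\infty$. Approximate $\alpha$ within $\epsilon/(2\bar t)$ by bisection, and apply the quoted result to the approximation with accuracy $\epsilon/2$. This gives $1\le t_i\le\bar t$ and $v_i$ with $\|t_i\alpha-v_i\|_\infty\le\epsilon$. Set

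$$\lambda_i=\|w_i\|_\infty/t_i,\qquad w_{i+1}=w_i-\lambda_iv_i.$$

Since $\epsilon\le1/3$, the vectors $v_i$ and $t_i\alpha$ agree wherever $\alpha$ is $0$ or $\pm1$, and $\|v_i\|_\infty=t_i$. So $w_{i+1}$ has strictly smaller support than $w_i$. The process stops with $w=\sum_{i=1}^k\lambda_iv_i$, $k\le N$, and

$$\lambda_{i+1}t_{i+1}=\|w_{i+1}\|_\infty\le\epsilon\lambda_i.$$

Consider any positive sequence $\nu$ with $\nu_{i+1}t_{i+1}\le\epsilon\nu_i$. For $\|a\|_1\le H$,

$$\sum_{l>i}\nu_l|a\cdot v_l|\le H\nu_i\frac{\epsilon}{1-\epsilon}\le\frac{\nu_i}{2}.$$

Hence, for integer $a$, the sign of $a\cdot\sum_{i\le j}\nu_iv_i$ is that of the first nonzero number among $a\cdot v_1,\dots,a\cdot v_j$, and is zero if there is none.

This applies to $\nu=\lambda$. It also applies to the sequence $\mu_1=1$, $\mu_{i+1}=\epsilon\mu_i/t_{i+1}$. Therefore the vectors $u_j=\mu_j^{-1}\sum_{i\le j}\mu_iv_i$ satisfy (2). They are integer vectors of polynomial length, because $u_1=v_1$ and $u_j=3Ht_ju_{j-1}+v_j$.

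Finally, the ratios $\rho_j=\lambda_j/\mu_j$ are nonincreasing. With $\rho_{k+1}=0$, summation by parts gives (1) with $\theta_j=\mu_j(\rho_j-\rho_{j+1})\ge0$. Discard the zero terms. □

Whenever we apply Lemma 1, the relevant vectors $a$ will be short, with a bound independent of $w$, and $H$ is chosen to cover them. Applying (2) to $a$ and $-a$ shows that the numbers $a\cdot u_j$ never have opposite signs. Hence

$$\mathrm{sign}(a\cdot w)=\mathrm{sign}(a\cdot\bar w),\qquad\text{where }\bar w=\sum_ju_j.\tag{3}$$

Also $|a\cdot w|=\sum_j\theta_j|a\cdot u_j|$, and each $a\cdot u_j$ is a short integer. Taking the largest $\theta_j$ with $a\cdot u_j\neq0$ gives

$$a\cdot w\ne0\quad\Longrightarrow\quad|a\cdot w|\asymp\theta_j\ \text{ for some } j.\tag{4}$$

The first use of Lemma 1 is to make A1 explicit.

**Lemma 2.** In polynomially many operations one can compute short integer vectors $f_1,\dots,f_q$, with $q\le n^3$, and reals $d_k>0$ such that

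$$x^TQx=\sum_{k=1}^qd_k(f_k\cdot x)^2\quad\text{for all }x.\tag{5}$$

**Proof.** The matrices of height $B$ form a cone in a space of dimension $n(n+1)/2$. It is generated by finitely many short integer vectors, so it is described by short integer inequalities. Apply Lemma 1 to $Q$. We need only a bound on these inequalities, not a list of them.

We obtain $Q=\sum_j\theta_jU_j$, and by (2) every $U_j$ lies in the cone. Thus $U_j$ is a short positive semidefinite integer matrix. Symmetric Gaussian elimination writes it as a positive combination of at most $n$ matrices $ff^T$, where the entries of $f$ are ratios of minors of $U_j$. Clearing denominators gives (5). □

The vectors $f_k$ and weights $d_k$ are fixed from now on.

## 3. Linear Subproblems.

We will need to solve problems of the form

$$\min\ g\cdot v\quad\text{s.t.}\quad Av\le b,\qquad l_k\le f_k\cdot v\le l'_k\quad(k=1,\dots,q),\tag{LP}$$

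with real $g,l,l'$. The next lemma is essentially the result of [19] and [5]. We include a proof that covers real data and both cases of A2.

**Lemma 3.** If LP has a solution, one can be computed in polynomially many operations. The same holds if the constraints on $f_k\cdot v$ are omitted. In case (b) we also obtain polynomially many vertices of $P$ whose convex hull contains the solution.

**Proof.** A feasible point is optimal exactly when $-g$ lies in the cone generated by the constraint rows tight at that point. Every such cone has a short description. By (3), we may replace $g$ by a short integer vector $\bar g$ without changing the set of solutions.

The right hand side of LP is a linear function of $w=(b^\circ,l,l')$ with short integer coefficients. Since the constraint matrix has rank $n$, there is an optimal basis. This is a set of $n$ independent rows whose cone contains $-\bar g$ and whose basic solution $v(w)$ is feasible. The map $v(\cdot)$ is linear. By Cramer's rule, feasibility of $v(w)$ is a system of inequalities $a\cdot w\ge0$ with short integer $a$.

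Decompose $w$ as in (1). By (2), $v(u_j)$ is feasible, and hence optimal, for the problem with $u_j$ in place of $w$. That problem has short data. Compute any short solution $v_j$ of it. Then $\sum_j\theta_jv_j$ is feasible for LP, and its value is

$$\sum_j\theta_j\,\bar g\cdot v(u_j)=\bar g\cdot v(w).$$

So it is optimal.

In case (a), any polynomial time linear programming algorithm finds $v_j$. In case (b), the first coordinate $h_j$ of $u_j$ is nonnegative by (2), and the constraints $Av\le h_jb$ say that $v\in h_jP$. If $h_j=0$ then $v_j=0$. Otherwise we use the oracle-polynomial equivalence of linear optimization and separation for polyhedra with short descriptions[10, Theorem 6.4.9]. It lets us separate over $P$, hence over the feasible set, and hence optimize over that set. Moreover, a rational point of such a polytope can be written as a convex combination of at most $n+1$ vertices in oracle-polynomial time[10, Theorem 6.5.11]. Apply this to each $v_j/h_j$ with $h_j>0$, and note that $\sum_j\theta_jh_j=1$. □

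If $Q=0$, Lemma 3 already solves QP. So we assume $q\ge1$.

## 4. Errors at Stable Points.

Let $E(x)=F(x)-F(x^\star)$. Call $x$ *stable* if it minimizes $F$ over a set $P'\subset P$, where $P'$ is a face of $P$ in case (a), and the convex hull of some vertices of $P$ in case (b). In either case $P'$ is described by inequalities with short integer rows, whose right hand sides are short integer combinations of the coordinates of $b^\circ$.

There can be exponentially many stable points, and they depend nonlinearly on the weights $d_k$. Their errors are nevertheless confined to a few ranges.

**Theorem 1.** Under A1 and A2 there is a set $\Sigma$ of at most $(n+q)(n+p)$ positive numbers such that every stable point $x$ with $E(x)>0$ satisfies $E(x)\asymp\sigma$ for some $\sigma\in\Sigma$.

**Proof.** By the optimality conditions and Carathéodory's theorem,

$$Qx^\star+c=-\sum_{i\in S}s_ia_i,$$

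where $|S|\le n$, $s_i>0$, and $a_i\cdot x^\star=b_i$ for $i\in S$. For $v\in P$ and $i\in S$ we have $a_i\cdot(v-x^\star)\le0$. Expanding $F$ about $x^\star$ and using (5) gives

$$E(v)=\sum_{i\in S}s_i\,|a_i\cdot(v-x^\star)|+\tfrac12\sum_kd_k\big(f_k\cdot(v-x^\star)\big)^2.$$

Write this as

$$E(v)=\sum_j\kappa_j\,|\ell_j\cdot(v-x^\star)|^{e_j},\qquad v\in P.\tag{6}$$

There are at most $n+q$ terms, with $\kappa_j>0$, $e_j\in\{1,2\}$, and short integer vectors $\ell_j$.

Let $x$ minimize $F$ over $P'$. Choose signs $\tau_j=\pm1$ with $\tau_j\ell_j\cdot(x-x^\star)\ge0$, and put

$$P''=\{v\in P':\ \tau_j\ell_j\cdot(v-x^\star)\ge0\ \text{ for all } j\}.$$

This polyhedron contains $x$, and it is pointed because $A$ has rank $n$. So $x$ is a convex combination of at most $n+1$ vertices of $P''$, plus a recession direction. Let $v$ be a vertex with coefficient at least $1/(n+1)$.

Every vertex in this representation contributes a nonnegative amount to $\tau_j\ell_j\cdot(x-x^\star)$, and so does the recession direction. Therefore

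$$|\ell_j\cdot(v-x^\star)|\le(n+1)\,|\ell_j\cdot(x-x^\star)|\quad\text{for all }j.$$

Since $v\in P'$, this and (6) give

$$E(x)\le E(v)\le(n+1)^2E(x).\tag{7}$$

If $j$ indexes the largest term of $E(v)$ in (6), it follows that

$$E(x)\asymp\kappa_j\,|\ell_j\cdot(v-x^\star)|^{e_j}.\tag{8}$$

The vertex $v$ solves $n$ independent equations with short integer rows. Their right hand sides are short integer combinations of the coordinates of $w^\star=(x^\star,b^\circ)\in R^{n+p}$. By Cramer's rule,

$$\ell_j\cdot(v-x^\star)=(a\cdot w^\star)/D$$

for a short integer vector $a$ and a short positive integer $D$. The bounds on $a$ and $D$ do not depend on $x$ or $P'$.

Let $\theta^\star_l$ be the coefficients that Lemma 1 gives for $w^\star$. By (4) and (8), $E(x)\asymp\kappa_j(\theta^\star_l)^{e_j}$ for some $l$. Let $\Sigma$ consist of these numbers for all pairs $(j,l)$. □

The set $\Sigma$ depends on $x^\star$. The algorithm never computes it.

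## 5. A Descent Step with a Fixed Rate.

Gilbert's algorithm minimizes the linearization of $F$ over $P$ and then searches along a segment. We do the same after intersecting $P$ with a box adapted to (5).

The natural side lengths of the box are proportional to $d_k^{-1/2}$, but square roots are not among our operations. The right size of the box is also unknown. We get around both difficulties by trying a polynomial list of boxes.

Call a primitive integer vector $e$ *elementary* if it is orthogonal to $n-1$ independent vectors among the $a_i$ and $f_k$. Elementary vectors are short. Fix a short power of two, $\Delta$, such that $|a_i\cdot e|\le\Delta$ and $|f_k\cdot e|\le\Delta$ for all $i$, $k$ and elementary $e$.

Let $\omega_{kj}$ be the largest number $\omega$ with $d_j\omega^2\le d_k$ that is either zero or a power of two in $[1/\Delta,\Delta]$. Define

$$X_k(\rho)=\{\delta:\ |f_j\cdot\delta|\le\rho\,\omega_{kj}\ \text{ for all }j\}.$$

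By (5),

$$\delta\in X_k(\rho)\quad\Longrightarrow\quad\delta^TQ\delta\le q\,d_k\rho^2.\tag{9}$$

The integer $T$ below is a sufficiently large polynomial in $n,p,B$, specified in the proof of Theorem 2.

**Procedure Descend$(x)$, for $x\in P$.**

0. Put $g=Qx+c$. Apply Lemma 1 to $(x,b^\circ)$, obtaining coefficients $\theta_l$. Let $\mathcal R$ consist of $0$ and all the numbers $2^t\theta_l$ with $t$ an integer and $|t|\le T$.

1. For each $k$ and each $\rho\in\mathcal R$, find $\delta$ minimizing $g\cdot\delta$ subject to $x+\delta\in P$ and $\delta\in X_k(\rho)$. Minimize $F$ on the segment from $x$ to $x+\delta$.

2. In case (a), for each $k$, also find $\delta$ minimizing $g\cdot\delta$ subject to $A\delta\le0$ and $\delta\in X_k(1)$. Minimize $F$ on the ray from $x$ in direction $\delta$.

3. Return the best point found. □

Each linear program here has the feasible point $\delta=0$. Any recession direction $\delta$ of its feasible set satisfies $A\delta\le0$ and $Q\delta=0$. Since $F$ is bounded below on $P$, such a direction has $g\cdot\delta\ge0$. So these programs have solutions, and Lemma 3 applies (with $b=0$ in step 2). Thus Descend takes polynomially many operations.

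**Theorem 2.** Under A1 and A2, the point $x'$ returned by Descend$(x)$ satisfies

$$E(x')\le\Big(1-\frac1{16nq}\Big)E(x).$$

**Proof.** We may assume $E(x)>0$. Put $\delta^\star=x^\star-x$ and

$$G(\delta)=F(x)-F(x+\delta)=-g\cdot\delta-\tfrac12\delta^TQ\delta.$$

*One elementary direction gives a good decrease.* Consider the cone of vectors $\delta$ such that, for each vector $r$ among the $a_i$ and $f_k$, the number $r\cdot\delta$ is zero or has the sign of $r\cdot\delta^\star$. This cone is pointed, and its extreme rays are spanned by elementary vectors. Hence $\delta^\star=\sum_jh_j$, with at most $n$ terms, each a positive multiple of an elementary vector in the cone.

Each $r\cdot h_j$ lies between $0$ and $r\cdot\delta^\star$. Thus $x+h_j\in P$ and $\sum_j(f_k\cdot h_j)^2\le(f_k\cdot\delta^\star)^2$. By (5), $\sum_jG(h_j)\ge G(\delta^\star)=E(x)$. So there are an elementary $e$ and $\lambda>0$ with

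$$x+\lambda e\in P,\qquad G(\lambda e)\ge E(x)/n.\tag{10}$$

*One of the boxes fits this direction.* Choose $k$ maximizing $d_k(f_k\cdot e)^2$, and put $\phi=|f_k\cdot e|$. If $f_j\cdot e\ne0$, then $\phi\ne0$, the ratio $|f_j\cdot e|/\phi$ lies in $[1/\Delta,\Delta]$, and its square is at most $d_k/d_j$. Rounding the ratio down to a power of two shows that

$$|f_j\cdot e|\le2\phi\,\omega_{kj}.\tag{11}$$

This inequality is trivial if $f_j\cdot e=0$. There are now two cases.

*Case 1.* The ray from $x$ in direction $e$ leaves $P$. Its last point in $P$ is $x+\bar\lambda e$, where for some $i$

$$\bar\lambda=\frac{b_i-a_i\cdot x}{a_i\cdot e}\ge\lambda.$$

The numerator is positive, and is a short integer combination of the coordinates of $(x,b^\circ)$. If $\phi\ne0$, (4) gives $\bar\lambda\phi\asymp\theta_l$ for some $l$. Take $T$ to exceed by two the polynomial implicit in this relation. Then $\mathcal R$ contains a number $\rho$ with

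$$2\bar\lambda\phi\le\rho\le4\bar\lambda\phi.\tag{12}$$

If $\phi=0$, then $\rho=0$ satisfies (12). Let $\delta$ be the vector found in step 1 for this $k$ and $\rho$.

*Case 2.* The ray stays in $P$, which is possible only in case (a). Then $Ae\le0$. Also $\phi\ne0$, since otherwise (10) would make $F$ unbounded below on the ray. Put $\rho=1$ and $\bar\lambda=1/(2\phi)$, so that (12) holds. Let $\delta$ be the vector found in step 2 for this $k$.

*The line search recovers a fixed share of the decrease.* In both cases, (11) and (12) show that $\bar\lambda e$ is feasible for the linear program that defines $\delta$. Together with (9), this gives

$$g\cdot\delta\le\bar\lambda\,g\cdot e,\qquad\delta^TQ\delta\le16q\bar\lambda^2d_k\phi^2\le16q\bar\lambda^2\,e^TQe.$$

The step length $\tau=\lambda/(16q\bar\lambda)$ is available to the line search, and

$$G(\tau\delta)\ge\frac1{16q}\Big(-\lambda\,g\cdot e-\tfrac12\lambda^2e^TQe\Big)=\frac{G(\lambda e)}{16q}.$$

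The result follows from (10). □

## 6. An Exact Algorithm for QP.

It remains to pass from a feasible point to a stable point that is no worse. We call this procedure Stabilize.

### 6.1. Polyhedra Given by Inequalities.

In case (a) we use the usual active set procedure, as in [21, 7].

**Procedure Stabilize$(x)$.**

0. Let $S$ index the constraints that are tight at $x$.

1. If some $\delta\ne0$ satisfies $A_S\delta=0$ and $Q\delta=0$, find one by Gaussian elimination. Choose its sign so that $c\cdot\delta\le0$ and $a_i\cdot\delta>0$ for some $i$. Move $x$ along $\delta$ until a new constraint is tight, and go to step 0.

2. Otherwise compute the unique minimizer $v$ of $F$ subject to $A_Sv=b_S$. If $v\in P$, return $v$. If not, move $x$ towards $v$ until a new constraint is tight, and go to step 0. □

The sign required in step 1 exists. Along $\delta$, $F$ is affine with slope $c\cdot\delta$. If this slope is nonzero, the descending direction must leave $P$, because $F$ is bounded below. If it is zero, one of the two directions leaves $P$, because $A$ has rank $n$.

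No move increases $F$, and each move increases the rank of $A_S$. So after at most $n$ moves the procedure returns a stable point.

### 6.2. Polytopes Given by a Support Oracle.

In case (b) we maintain a list $W$ of vertices whose convex hull contains the current point. Initially $W$ is a single vertex. After each call of Descend, we add the vertices that Lemma 3 supplies for the linear program that produced the best point. That point then lies in $\mathrm{co}\,W$.

Stabilize now means minimizing $F$ over $\mathrm{co}\,W$. Regard $W$ as a matrix and use the convex coefficients as variables. The Hessian becomes $W^TQW$, which has height $3B+\lceil2\log_2n\rceil$, and the feasible set is a simplex. This is an instance of case (a), and we solve it by the algorithm for that case.

### 6.3. The Algorithm and Its Cost.

**Exact Algorithm for QP.**

0. Compute (5). Find a point of $P$, by Lemma 3 with $g=0$ in case (a) and by one oracle call in case (b). Apply Stabilize to it, and call the result $x$.

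1. Compute $x'=\text{Descend}(x)$. If $F(x')=F(x)$, stop and return $x$.

2. Set $x=\text{Stabilize}(x')$ and go to step 1. □

**Theorem 3.** Under A1 and A2, the algorithm returns an exact solution of QP after a number of operations polynomial in $n$, $p$ and $B$. For rational input, all numbers that occur have bit length polynomial in $B$ and the input length.

**Proof.** If the algorithm stops, then $E(x)=0$ by Theorem 2.

Every point entering step 1 is stable. By Theorem 1, there is a polynomial $T'$ such that each nonzero error of such a point lies in one of the intervals

$$[2^{-T'}\sigma,\ 2^{T'}\sigma],\qquad\sigma\in\Sigma.$$

By Theorem 2, any $16nq$ consecutive iterations at least halve the error. So each interval contains the errors of at most $32nqT'+1$ iterates. The number of iterations is therefore at most

$$(n+q)(n+p)(32nqT'+1)+1.\tag{13}$$

In case (a) each iteration takes polynomially many operations, which proves the operation bound. In case (b), the bound (13) does not depend on $|W|$, and each iteration adds polynomially many vertices. Hence $|W|$ stays polynomial, and the result for case (a) bounds the cost of Stabilize.

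Now let the input be rational, and first consider case (a). Each point entering step 1 is determined by a linear system formed from $Q,c,A,b$. Its length is therefore polynomial, independently of the iteration.

In Lemma 1, $w_{i+1}$ is the image of $w_i$ under a linear map with short coefficients. So the $\theta_j$ have polynomial length, and so do all numbers in Lemmas 2 and 3 and in Descend.

A move in Stabilize that stops at constraint $i$ replaces $x$ by

$$x+\frac{b_i-a_i\cdot x}{a_i\cdot\delta}\,\delta\qquad\text{or}\qquad\frac{(a_i\cdot v-b_i)\,x+(b_i-a_i\cdot x)\,v}{a_i\cdot(v-x)}.$$

Here $\delta$ and $v$ depend only on the input and $S$. In homogeneous coordinates these are linear maps of $x$ with coefficients of polynomial length. At most $n$ of them are composed, so lengths stay polynomial.

In case (b), each stable point is computed afresh by case (a) from $Q$, $c$ and the integer matrix $W$. The same bounds follow. □

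Two consequences do not involve kernels.

**Corollary 1.** Let $A$ have entries in $\{0,\pm1\}$, and let $d\ge0$, $b$ and $c$ be arbitrary. If

$$\min\Big\{\sum_j(d_jx_j^2+c_jx_j):\ Ax=b,\ x\ge0\Big\}$$

has a solution, one can be found in strongly polynomial time. For integer $A$ with entries at most $2^B$ in magnitude, the number of operations is polynomial in the dimensions and $B$.

**Proof.** The Hessian has height 0. The constraints, written as inequalities, satisfy A2(a). □

**Corollary 2.** Let $U,V\subset R^n$ be $0/1$ polytopes given by support oracles. For any $d\ge0$ and $t\in R^n$, a pair $u\in U$, $v\in V$ minimizing $\sum_jd_j(u_j-v_j-t_j)^2$ can be found in a number of operations polynomial in $n$.

**Proof.** Take $P=U\times V$. One call of its support oracle is one call for each factor, and the Hessian has height 0. □

Thus the oracle used by Gilbert's algorithm suffices for exact, strongly polynomial weighted projection onto any $0/1$ polytope. Matching polytopes and matroid intersection polytopes are examples in which the oracle itself runs in polynomial time.

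## 7. Application to SVM Classifier Design.

The matrices of a given height and order form a finitely generated cone, which is closed. So height is preserved by nonnegative combinations, limits and integrals. Height 0 is also preserved by entrywise products, by Schur's product theorem. These facts cover many standard kernels.

**Lemma 4.** For all choices of $\gamma,\gamma_j\ge0$, every Gram matrix of each of the following kernels has height 0.

(i) Any kernel $\Pr[h(\xi)=h(\xi')]$ defined by a random map $h$. This includes the Jaccard kernel on nonempty finite sets[1].

(ii) The Laplacian kernel $\exp(-\sum_j\gamma_j|\xi_j-\xi'_j|)$ on real inputs.

(iii) The Gaussian kernel $\exp(-\sum_j\gamma_j(\xi_j-\xi'_j)^2)$ on binary inputs.

(iv) The Euclidean Laplacian kernel $\exp(-\gamma\|\xi-\xi'\|_2)$ on real inputs.

(v) The histogram intersection kernel $\sum_j\gamma_j\min(\xi_j,\xi'_j)$ on nonnegative inputs.

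In these formulas $\xi_j$ denotes a coordinate of the input $\xi$.

**Proof.** (i) For each fixed $h$, the indicator matrix of $h(\xi)=h(\xi')$ is a positive semidefinite $0/1$ matrix.

(ii) Cut the line at the points of a Poisson process of rate $\gamma_j$. Two numbers $s,t$ fall in the same piece with probability $e^{-\gamma_j|s-t|}$. Apply (i) and multiply over $j$.

(iii) On binary inputs this is the kernel in (ii).

(iv) The norm $\|\xi-\xi'\|_2$ is a constant multiple of the average of $|\eta\cdot(\xi-\xi')|$ over unit vectors $\eta$. Approximating the average by finite sums expresses the Gram matrix as a limit of matrices of type (ii).

(v) We have $\min(s,t)=\int_0^\infty1[r<s]\,1[r<t]\,dr$. □

Case (iii) is the setting of the experiments on the binary coded Adult data in [14].

**Theorem 4.** Suppose that the given kernel matrix has height $B$. Then NPP, its quadratic penalty version for any $\tilde C>0$, and DUAL for any finite $C>0$ can be solved exactly in a number of operations polynomial in $m$ and $B$. For the kernels of Lemma 4, and all their sums and products, the bound is a polynomial in $m$ alone.

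**Proof.** Multiplying $K_{kl}$ by $y_ky_l$ preserves height, and so does adding a nonnegative diagonal matrix. The feasible sets are nonempty and compact. Their constraint matrices have entries in $\{0,\pm1\}$ and rank $m$. The constant $C$ occurs only on the right hand side. Apply Theorem 3. □

**Remark 2.** The kernel $(1+\sum_j\gamma_j\xi_j\xi'_j)^k$ is a nonnegative combination of products $\psi(\xi)\psi(\xi')$, where $\psi$ is a monomial of degree at most $k$. On integer inputs of magnitude at most $M\ge1$, it therefore has height $\lceil2k\log_2M\rceil$ for all $\gamma_j\ge0$. The feature weights again have no effect on the bound. □

## 8. Comparison with Decomposition Methods.

One may ask whether a good choice of working sets would give Theorem 4 more simply. It cannot, even if a working set may contain all the multipliers but one.

Take $k\ge1$ and $m=2^k$. Let the training inputs be all points of $\{0,1\}^k$, labelled by parity. Use the kernel $\exp(-\gamma\|\xi-\xi'\|^2)$ with $\gamma>0$, which has height 0.

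**Theorem 5.** Consider DUAL with $C=\infty$ on this data. Suppose a method starts at $\alpha=0$ and, in each iteration, maximizes the objective exactly over a proper subset of the multipliers, keeping the others fixed. Then it needs at least $1/(8m\gamma)$ iterations to reach half of the optimal value.

**Proof.** Put $t=e^{-\gamma}$ and $\mu_i=y_i\alpha_i$. The objective is $D(\mu)=y\cdot\mu-\tfrac12\mu^TK\mu$.

The matrix $K$ is the $k$-fold tensor power of $\begin{pmatrix}1&t\\t&1\end{pmatrix}$. The label vector $y$ is an eigenvector with eigenvalue $(1-t)^k$, and all other eigenvalues are at least $(1-t)^{k-1}$. The unconstrained maximizer $y/(1-t)^k$ is feasible. So the optimal value is $m/(2(1-t)^k)$.

Write the change of $\mu$ in iteration $s$ as $\delta_s=\tau_sy+\delta_s'$, with $\delta'_s$ orthogonal to $y$. Some coordinate of $\delta_s$ is zero, so $\|\delta'_s\|\ge|\tau_s|$. Exact maximization over a convex set containing the previous point increases $D$ by at least

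$$\tfrac12\delta_s^TK\delta_s\ge\tfrac12(1-t)^{k-1}\tau_s^2.$$

If $D_N$ is the value after $N$ iterations, the Cauchy–Schwarz inequality gives

$$D_N\le m\sum_{s\le N}\tau_s\le m\sqrt{2ND_N/(1-t)^{k-1}}.$$

Hence $D_N\le2m^2N/(1-t)^{k-1}$. Reaching half of the optimal value requires $N\ge1/(8m(1-t))\ge1/(8m\gamma)$. □

For fixed $m$ this bound tends to infinity with the kernel width. By Theorem 4, NPP gives the same classifier at a cost bounded independently of the width. Theorem 5 does not cover the algorithm of [14], whose steps also rescale multipliers outside the chosen pair.

## Conclusion.

We have extended the theorems of Tardos and of Frank and Tardos from linear objectives to convex quadratic objectives of small height, with arbitrary real weights. For SVMs with the kernels of Lemma 4, this gives an exact solution in a number of operations polynomial in the size of the training set alone.

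The algorithm uses lattice reduction and many linear programs, and it does not have the linear memory requirement of the iterative methods in [14]. We have not implemented it. We also obtain no bound in terms of $m$ alone for the Gaussian kernel on arbitrary real inputs. By Remark 1, such a bound for every kernel would make linear programming strongly polynomial.
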